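\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Muon}{\textsc{Muon}}
\newcommand{\frob}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Isotropic Error in the Polar Step Removes the Condition Number\\
from Muon on Square and Wide Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

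\begin{document}
\maketitle

\begin{abstract}
Gonon, Mu\c{s}at and Boumal observed that errors in the polar step of \Muon{} can be useful, and asked how this depends on the error profile.
We study the question on the quadratics $\frac12\inner{W-W_\star}{A(W-W_\star)}$, where $A\succ0$ and $W$ is $n\times m$ with $n\le m$.
Adding isotropic Gaussian error of relative size $\sigma\in(0,1]$ to the polar factor yields bounds on the distance to the minimizer in which $A$ does not appear.
(i) Let $m\ge C\sigma^{-4}n$ for a large absolute constant $C$. From any initialization at Frobenius distance $R$, momentum-free \Muon{} with a large, periodically halved step size reaches spectral distance $\eps$ in $O(\sigma^{-2}\log(R/\sigma\eps))$ steps. The failure probability per step is exponentially small in $\sigma^4m$. The error keeps the polar direction within one percent of the rescaled Newton direction.
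(ii) For every $m\ge n$, with Nesterov momentum and with the singular values of the polar factor distorted by up to $50\%$, a constant step size $\alpha$ brings the bulk of the singular values of $W-W_\star$ to order $\alpha$, on average over time and uniformly in $A$, $n$ and $m$. Periodic halving gives nearly linear convergence uniformly in $A$, with a constant exponential in $n$.
(iii) Gaussian error of the same energy confined to the singular values needs polynomially many steps in the condition number, under every bounded nonincreasing deterministic schedule. So does the exact polar step under step halving.
\end{abstract}

\section{Introduction}

\Muon{} replaces a momentum matrix by an approximation of its polar factor and steps in that direction \citep{jordan}.
Two explanations of its behavior are in circulation.
One is that orthogonalization makes the method insensitive to ill-conditioning.
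The other, argued by \citet{gonon}, is that the approximation error is an active part of the algorithm.

The rigorous evidence that \citet{gonon} give for the second explanation concerns the scalar recursion
\begin{equation}\label{eq:scalar}
 s_{t+1}=s_t-\alpha\bigl(\operatorname{sign}(s_t)+\sigma\xi_t\bigr),\qquad \xi_t\sim\mathcal N(0,1),
\end{equation}
where noise frees the iterates from a lattice.
They close their discussion by asking what different error profiles do.
A scalar has no condition number and no singular vectors, so \eqref{eq:scalar} cannot tell whether the two explanations are related.
This leads to three questions about matrix quadratics.

\begin{enumerate}[label=\textbf{Q\arabic*:},leftmargin=*]
\item \textbf{Can an error in the polar step change how the iteration count depends on the Hessian?}
Leaving a lattice matters within one step length of the minimizer. We ask for a gain in the rate of convergence.
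\item \textbf{Does the effect survive square matrices, momentum and constant step sizes?}
These features appear in the experiments of \citet{gonon}, together with singular values that are far from one.
\item \textbf{Does the direction of the error matter, or only its size?}
The recursion \eqref{eq:scalar} has two natural matrix versions. One perturbs all entries of the polar factor, and the other perturbs only its singular values.
\end{enumerate}

\textbf{Contributions.}
Throughout, the Hessian $A$ acts on the shorter side of an $n\times m$ matrix, $\kappa$ is its condition number, and $\sigma\in(0,1]$ is the relative size of the error.

\begin{enumerate}[label=\textbf{A\arabic*:},leftmargin=*]
\item \textbf{On sufficiently wide matrices, isotropic error removes both the Hessian and the dimension from the iteration count (Section~\ref{sec:wide}).}
Suppose $m\ge C\sigma^{-4}n$, there is no momentum, and the step size starts large and halves at most once every $60/\sigma^2$ steps.
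With high probability, over exponentially long horizons, every singular value of $W_t-W_\star$ follows one scalar recursion that does not involve $A$.
The distance to the minimizer then stays below three step sizes.
For errors that are orthogonal to the polar factor and have orthonormal rows, this holds deterministically as soon as $m\ge2n$.

\item \textbf{Independence from the Hessian persists for all $m\ge n$, in a weaker quantitative form (Section~\ref{sec:square}).}
We allow Nesterov momentum and arbitrary distortions of the singular values within $[\frac12,\frac32]$.
At a constant step size we prove a dimension-free bound on the time-averaged logarithmic singular values of $W_t-W_\star$.
With step halving we prove nearly linear convergence of the full distance, with a constant exponential in $n$.

\item \textbf{The direction of the error is decisive (Section~\ref{sec:lower}).}
On a Hessian with one spike, Gaussian error on the singular values needs about $\kappa^{1/8}$ steps or more, under every bounded nonincreasing deterministic schedule.
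The exact polar step needs $\Omega(\kappa^{1/6})$ steps under step halving, and $\Omega(\log\kappa)$ under any bounded deterministic schedule.
These bounds are for the momentum-free method.
\end{enumerate}

\textbf{Take-home message.}
On these quadratics, inexactness can be the cause of insensitivity to conditioning.
An exact polar step lets a high-curvature row oscillate along an almost fixed line, and this prevents the low-curvature rows from moving along that line.
An error that turns the singular vectors moves the line and releases those rows.

\section{Related Work}

\textbf{Conditioning and the exact polar step.}
\citet{ma} prove condition-number-free linear convergence with geometric step sizes for matrix factorization and for a quadratic arising in in-context learning.
In their settings the dynamics decouple, exactly or approximately, into scalar recursions.
Our results assume no relation between the initialization and $A$.
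\citet{lens} show that the progress of a polar step with line search is governed by the conditioning of $W-W_\star$, and that one step is exact when this matrix has orthogonal rows of equal length; see also \citet{swan}.
That observation identifies the favorable states.
Theorem~\ref{thm:wide} shows that isotropic error keeps the trajectory near them while it converges.
Our starting identity is a perturbed form of the recursion for the positive polar factor recorded by \citet{sublates}.

\textbf{Inexact polar steps.}
In the general guarantees of \citet{beyond}, \citet{kim} and \citet{choudhury}, inexactness is a cost.
\citet{lens} find that a few Newton--Schulz iterations can outperform the exact polar factor near rank deficiency.
\citet{jawanpuria} classify constant-step updates on quadratics that preserve the singular vectors.
They show that bounded-gain updates with a common limiting gain cannot improve on the local rate of gradient descent.
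The useful errors in the present paper change the singular vectors, so they fall outside that class.
Noise in the gradient, which enters before the polar map, is studied by \citet{phases} and \citet{xie}.

\textbf{Perturbation of polar factors.}
Frobenius-norm perturbation bounds that are insensitive to one-sided scaling go back to \citet{li}.
In the spectral norm, the linear map behind such bounds is a relative of triangular truncation and can lose a factor $\log n$ \citep{kahan}.
We avoid this loss by combining Frobenius-norm contraction, Gaussian concentration and a sign symmetry.

\section{On Wide Matrices, Isotropic Error Turns the Polar Direction into the Newton Direction}
\label{sec:wide}

\begin{quote}
\textbf{Q1}: \emph{Can an error in the polar step change how the iteration count depends on the Hessian?}
\end{quote}

\subsection{The model}

Let $n\le m$, let $A\in\R^{n\times n}$ be symmetric positive definite, and set
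\begin{equation}\label{eq:loss}
 L(W)=\tfrac12\inner{W-W_\star}{A(W-W_\star)},\qquad W\in\R^{n\times m}.
\end{equation}
We write $\|\cdot\|$ for the spectral norm and $s_1(\cdot)\ge\dots\ge s_n(\cdot)$ for singular values.
An SVD $G=U\Sigma V^\top$ has $U\in\R^{n\times n}$ and $V\in\R^{m\times n}$ with orthonormal columns, and $\proj(G)=UV^\top$.
When the SVD is not unique, any measurable choice is allowed.
The isotropic version of \eqref{eq:scalar} is
\begin{equation}\label{eq:iso}
 W_{t+1}=W_t-\alpha_t\,(Q_t+\sigma\Xi_t),\qquad Q_t=\proj(\nabla L(W_t)).
\end{equation}
Unless stated otherwise, $\Xi_t$ is independent of the past and has independent $\mathcal N(0,1/m)$ entries.
Thus $\E\,\Xi_t\Xi_t^\top=Q_tQ_t^\top=I$, and $\sigma$ is the relative size of the error.

A deterministic schedule of positive step sizes is \emph{$N$-slow} if it is nonincreasing and $\alpha_{t+N}\ge\alpha_t/2$ for all $t$.
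Examples are constant steps, the geometric schedule $\alpha_02^{-t/N}$ and the \emph{staircase} $\alpha_02^{-\lfloor t/N\rfloor}$.

\subsection{One scalar recursion describes every Hessian}

Define
\begin{equation}\label{eq:h}
 h_0=0,\qquad h_{t+1}=\sqrt{(h_t-\alpha_t)^2+\sigma^2\alpha_t^2}.
\end{equation}

\begin{theorem}[Convergence free of the Hessian and the dimension]\label{thm:wide}
There are absolute constants $C,c>0$ with the following property.
Let $\sigma\in(0,1]$, let the schedule be $N$-slow with $N\ge60/\sigma^2$, and let $\alpha_0\ge1600\,\sigma^{-2}\frob{W_0-W_\star}$.
Let $A\succ0$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge C\sigma^{-4}n$, then for every $T\ge1$, with probability at least $1-Te^{-c\sigma^4m}$, the iterates \eqref{eq:iso} satisfy
\begin{equation}\label{eq:track}
 \|W_t-W_\star-h_tQ_t\|\le\frac{\sigma^2\alpha_t}{100}
 \qquad\text{and}\qquad
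 \|W_t-W_\star\|\le3\alpha_t
\end{equation}
for all $t\le T$.
\item Suppose instead that $m\ge2n$ and that the $\Xi_t$ are any matrices with $\Xi_t\Xi_t^\top=I$ and $\Xi_tQ_t^\top=0$. Then \eqref{eq:track} holds for all $t$.
\end{enumerate}
\end{theorem}

\textbf{Iteration count.}
Given $R\ge\frob{W_0-W_\star}$ and $\eps\le R$, use the staircase with $\alpha_0=1600R/\sigma^2$ and $N=\lceil60/\sigma^2\rceil$.
Then \eqref{eq:track} gives $\|W_T-W_\star\|\le\eps$ at
\[
 T=\Bigl\lceil\frac{60}{\sigma^2}\Bigr\rceil\,\Bigl\lceil\log_2\frac{4800R}{\sigma^2\eps}\Bigr\rceil .
\]
Neither the schedule nor the count uses any information about $A$.

\textbf{The Newton direction and the loss curve.}
For $t\ge1$ we have $h_t\ge\sigma\alpha_t$, so \eqref{eq:track} implies
\[
 \bigl\|Q_t-h_t^{-1}A^{-1}\nabla L(W_t)\bigr\|\le\tfrac1{100},
 \qquad
 0.99^2\le\frac{L(W_t)}{\frac12h_t^2\tr A}\le1.01^2 .
\]
Up to about two percent, the loss curve depends on the spectrum only through its trace.

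\begin{proof}[Proof idea]
(Full proof in Appendix~\ref{app:wide}.)
Write $W_t-W_\star=(h_tI+K_t)Q_t$, so that $K_t$ measures the departure from the Newton direction.
In case (b), computing the Gram matrix of $W_{t+1}-W_\star$ in two ways gives
\[
 h_{t+1}(K_{t+1}+K_{t+1}^\top)+K_{t+1}K_{t+1}^\top=(h_t-\alpha_t)(K_t+K_t^\top)+K_tK_t^\top .
\]
The linear terms contract by the factor $|h_t-\alpha_t|/h_{t+1}$.
This factor equals one when $\sigma=0$ and is $1-\Omega(\sigma^2)$ otherwise.
The Hessian only determines $K_t$ from its symmetric part, through a linear map of Frobenius operator norm at most one.

In case (a), $K_t$ is no longer small in the Frobenius norm, and we must show that it is small in the spectral norm.
After truncation, contraction makes $K_t$ a Lipschitz function of all past noise, so it concentrates around its mean.
Up to a decaying effect of the initialization, a sign symmetry forces that mean to be diagonal in the eigenbasis of $A$.
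On diagonal matrices the Hessian has no effect.
\end{proof}

\section{Square Matrices, Momentum and Distorted Singular Values}
\label{sec:square}

\begin{quote}
\textbf{Q2}: \emph{Does the effect survive square matrices, momentum and constant step sizes?}
\end{quote}

We now use the Nesterov form of \Muon{} with $\beta\in[0,1)$ and $B_{-1}=0$:
\begin{equation}\label{eq:full}
\begin{aligned}
 B_t&=\beta B_{t-1}+(1-\beta)\nabla L(W_t),\\
 U_t\Sigma_tV_t^\top&=\beta B_t+(1-\beta)\nabla L(W_t)\qquad\text{(an SVD)},\\
 W_{t+1}&=W_t-\alpha_t\,(D_t+\sigma\Xi_t),\qquad D_t=U_t\Phi_tV_t^\top .
\end{aligned}
\end{equation}
Here $\Phi_t$ is any diagonal matrix with entries in $[\frac12,\frac32]$.
It may be chosen adversarially, provided it is chosen before the Gaussian matrix $\Xi_t$ is drawn.

\subsection{Constant step size: a dimension-free bound on the bulk}

\begin{theorem}\label{thm:bulk}
Let $m\ge n$, $\sigma\in(0,1]$ and $\alpha_t=\alpha>0$.
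For every $A\succ0$, every $W_0$ and every positive integer $T\ge\frob{W_0-W_\star}^2/(n\alpha^2)$, the iterates \eqref{eq:full} satisfy
\begin{equation}\label{eq:bulk}
 \frac1T\sum_{t=1}^T\E\left[\frac1n\sum_{i=1}^n\log\Bigl(1+\frac{s_i(W_t-W_\star)}{\alpha}\Bigr)\right]
 \le\log\frac{C}{\sigma(1-\beta)^3},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

In particular, the average fraction of singular values above $\lambda\alpha$ is $O(1/\log\lambda)$, uniformly in $A$, $n$ and $m$.

\textbf{The bound fails without the error.}
Let $\sigma=\beta=0$, $\Phi_t=I$ and $n=2k$. Take any $Q$ with $QQ^\top=I$, and set
\[
 A=\begin{pmatrix}I_k&0\\0&\kappa^{-1}I_k\end{pmatrix},\qquad
 P=\frac\alpha2A^{1/2}\begin{pmatrix}I_k&\frac12I_k\\ \frac12I_k&I_k\end{pmatrix}A^{1/2},\qquad
 W_0-W_\star=A^{-1}PQ .
\]
The first two gradients are $PQ$ and $(P-\alpha A)Q$.
Since $0\prec P\prec\alpha A$, their polar factors are $Q$ and $-Q$, and so $W_2=W_0$.
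Both $A^{-1}P$ and $A^{-1}P-\alpha I$ have lower left block $\frac14\alpha\sqrt\kappa\,I_k$.
Half of the singular values therefore stay at or above $\frac14\alpha\sqrt\kappa$ forever, and the left side of \eqref{eq:bulk} is at least $\frac12\log(\sqrt\kappa/4)$.

\subsection{Decaying step size: the full distance}

\begin{theorem}\label{thm:square}
For $\sigma\in(0,1]$ and $\beta\in[0,1)$ there is $C_0=C_0(\sigma,\beta)$ with the following property.
Let $m\ge n$, $k\ge1$ and $\Lambda=(C_0k)^n$.
Let the schedule be $N$-slow with $N\ge\Lambda^2$ and $\alpha_0\ge\frob{W_0-W_\star}/\Lambda$.
Then for every $A\succ0$ and $T\ge1$, with probability at least $1-3T^2e^{-kn^2}$, the iterates \eqref{eq:full} satisfy
\[
 \frob{W_t-W_\star}\le8\Lambda\alpha_t\qquad\text{for all }t\le T .
\]
\end{theorem}

The staircase with $\alpha_0=R/\Lambda$ thus reaches distance $\eps$ in $\lceil\Lambda^2\rceil\lceil\log_2(8R/\eps)\rceil$ steps.
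For fixed $n,\sigma,\beta$ and failure probability, $k=O(\log\log(R/\eps))$ suffices as $\eps\to0$.
This is the sense in which convergence is nearly linear.

\begin{proof}[Proof idea for Theorems~\ref{thm:bulk} and~\ref{thm:square}]
(Full proofs in Appendix~\ref{app:square}.)
Whatever $A$ is, the inner product of $X$ with $\proj(AX)$ is at least $n$ times the geometric mean of the singular values of $X$.
In the two-cycle above, large singular values are hidden from this mean by very small ones.
Isotropic noise lifts the small ones, and the large ones then produce a drift toward $W_\star$.
\end{proof}

\textbf{Beyond quadratics.}
When $\beta=0$, both proofs use only that the matrix being orthogonalized equals $A_t(W_t-W_\star)$ for some $A_t\succ0$ fixed before $\Xi_t$ is drawn.
Both theorems therefore cover the possibly nonconvex losses $\sum_j\ell_j(\|(W-W_\star)^\top x_j\|^2)$ with $\ell_j'>0$, as well as minibatch gradients of them, provided the inputs $x_j$ used at each step span $\R^n$.

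\section{Gaussian Error on the Singular Values Leaves the Condition Number in Place}
\label{sec:lower}

\begin{quote}
\textbf{Q3}: \emph{Does the direction of the error matter, or only its size?}
\end{quote}

The second matrix version of \eqref{eq:scalar} is
\begin{equation}\label{eq:spec}
 W_{t+1}=W_t-\alpha_t\,U_t\diag(1+\sigma\xi_{t,1},\dots,1+\sigma\xi_{t,n})V_t^\top,
 \qquad \nabla L(W_t)=U_t\Sigma_tV_t^\top,
\end{equation}
with fresh independent standard Gaussians $\xi_{t,i}$.
As in \eqref{eq:iso}, the error in the polar factor is centered and Gaussian, with expected squared Frobenius norm $n\sigma^2$.
For $\sigma=0$ this is the exact method.

Take $2\le n\le m$ and $A=\diag(1,\kappa^{-1},\dots,\kappa^{-1})$, the \texttt{min\_spiked} shape of \citet{gonon}.
Let $w_t^\top$ be the first row of $W_t-W_\star$ and $W_t^\flat$ the block of remaining rows. Put
\[
 x_t=\|w_t\|,\qquad \mu_t=\|W_t^\flat w_t\|/x_t .
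\]
Thus $\mu_t\le\|W_t-W_\star\|$ is the size of the low-curvature error along the high-curvature row.

\begin{theorem}\label{thm:lower}
Suppose $x_0\ge1$, $\mu_0\ge1$ and $\|W_0-W_\star\|\le M$, and let the step sizes be deterministic numbers in $(0,M]$.
In each case below, with probability at least $\frac12$, the iterates \eqref{eq:spec} satisfy $\|W_t-W_\star\|\ge\frac12$ for all $t\le T$. Here $C$ is an absolute constant.
\begin{enumerate}[label=(\alph*)]
\item $\sigma\in(0,1]$, the schedule is nonincreasing, and $\kappa\ge C\sigma^{-2}M^3T^8\log^3(nT)$.
\item $\sigma=0$, $x_0$ is uniform on $[1,2]$, the schedule is nonincreasing with values in $\{\alpha_02^{-j}:j\ge0\}$, and $\kappa\ge CM^3T^6$.
\item $\sigma=0$, $x_0$ is uniform on $[1,2]$, the schedule is arbitrary, and $\kappa\ge CM^3T^44^T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
(Full proof in Appendix~\ref{app:lower}.)
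Unless $x_t$ is very small, the first row moves almost along itself and the other rows move almost orthogonally to it.
Then $\mu_t$ is almost conserved.
\end{proof}

\textbf{An exponential separation.}
Start from $W_0-W_\star=(x_0e_1+e_2)f^\top$, with $f$ a unit vector and $x_0$ uniform on $[1,2]$.
Fix $\sigma$, and use the shape and the staircase of Section~\ref{sec:wide} with $R=3$.
Isotropic error brings the distance below $\frac12$ in a number of steps independent of $\kappa$.
With the same schedule, the exact step and the singular-value error both need $\kappa^{\Omega(1)}$ steps.
Distance at least $\frac12$ forces $L\ge1/(8\kappa)$.
Going below that loss therefore takes them $\kappa^{\Omega(1)}$ steps, against $O(\log(n\kappa))$ steps on the event \eqref{eq:track}.

\section{Conclusion}

On square and wide quadratics, an isotropic error in the polar step gives \Muon{} guarantees that are uniform over all Hessians.
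Gaussian error of the same energy on the singular values does not.
A theory that records only the magnitude of the error cannot distinguish these two cases.

The results have limits.
The aspect ratio in Theorem~\ref{thm:wide}(a) is a very large constant, and we do not know whether the exponential dependence on $n$ in Theorem~\ref{thm:square} can be made polynomial.
We do not treat curvature on the longer side or noisy labels.
We count optimizer steps: an approximation that orthogonalizes all singular directions needs more Newton--Schulz iterations as the gradient becomes more ill-conditioned.
Finally, Newton--Schulz iterations in exact arithmetic preserve singular vectors, so the useful error must be injected or come from another source.
Whether low-precision rounding supplies it is an open question.

\appendix

\section{Conventions and Standard Facts}

In all proofs we translate so that $W_\star=0$.
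We use three standard facts \citep{ds,vershynin}.
\begin{enumerate}[label=(G\arabic*)]
\item If $F$ is an $\ell$-Lipschitz function of independent $\mathcal N(0,1/m)$ variables, then $\PP(F-\E F>x)\le e^{-mx^2/(2\ell^2)}$ for $x\ge0$.
\item An $a\times b$ matrix with independent $\mathcal N(0,1/m)$ entries has expected spectral norm at most $(\sqrt a+\sqrt b)/\sqrt m$.
\item There is a set of at most $9^n$ unit vectors in $\R^n$ such that $\|K\|\le2\max x^\top Ky$ for all $K\in\R^{n\times n}$, the maximum being over $x,y$ in the set.
\end{enumerate}
An $N$-slow schedule satisfies
\begin{equation}\label{eq:slow}
 \alpha_u\le2^{\lceil(t-u)/N\rceil}\alpha_t\le2\cdot2^{(t-u)/N}\alpha_t\qquad(u\le t).
\end{equation}

\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

The hypotheses and the conclusion are invariant under left rotations, so assume $A=\diag(a_1,\dots,a_n)$. Put
\[
 g_t=h_t-\alpha_t,\qquad \nu_t=\sigma\alpha_t,\qquad r_t=\frac{\sigma^2\alpha_t}{100},\qquad q=1-\frac{\sigma^2}{30}.
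\]
Then $h_{t+1}^2=g_t^2+\nu_t^2$ and $q^N\le\frac14$.
By \eqref{eq:slow},
\begin{equation}\label{eq:slowq}
 \alpha_u\le2q^{-(t-u)/2}\alpha_t\qquad(u\le t).
\end{equation}

\paragraph{Step 1: the scalar recursion.}
We claim that
\begin{equation}\label{eq:hbounds}
 100\,r_t\le\nu_t\le h_{t+1}\le2\sqrt2\,\alpha_{t+1},\qquad
 h_{t+1}-|g_t|\ge\frac{\sigma^2\alpha_t}{6}.
\end{equation}
The first two inequalities are immediate.
For the third, let $u\le t$ be the last index with $h_u\le2\alpha_u$, which exists since $h_0=0$.
Then $h_{u+1}\le\sqrt2\,\alpha_u$.
For $u<v\le t$ we have $h_v>2\alpha_v$, so
\[
 h_{v+1}^2\le h_v^2-2\alpha_vh_v+2\alpha_v^2\le h_v^2-\alpha_vh_v,
 \qquad\text{hence}\qquad h_{v+1}\le h_v-\alpha_v/2 .
\]
If $t-u\ge6$, this gives $h_{u+7}\le\sqrt2\,\alpha_u-6\alpha_u/4<0$, which is impossible.
So $t+1-u\le6\le N$, and $h_{t+1}\le\sqrt2\,\alpha_u\le2\sqrt2\,\alpha_{t+1}$.
Finally, $h_{t+1}-|g_t|=\nu_t^2/(h_{t+1}+|g_t|)\ge\nu_t^2/(6\alpha_t)$.

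\paragraph{Step 2: where the Hessian enters.}
For symmetric $Z\in\R^{n\times n}$ define
\[
 (\Theta Z)_{ij}=\frac{a_j}{a_i+a_j}\,Z_{ij}.
\]
Then $\frob{\Theta Z}\le\frob Z$, and $K=\Theta Z$ is the unique matrix with $K+K^\top=Z$ and $AK$ symmetric.

\begin{lemma}\label{lem:identify}
Let $K=\Theta Z$ and $\|K\|<h$.
If $WW^\top=(hI+K)(hI+K)^\top$, then $W=(hI+K)\,\proj(AW)$.
\end{lemma}
\begin{proof}
The matrix $P=A(hI+K)$ is symmetric.
The symmetric matrix $A^{-1/2}PA^{-1/2}$ is similar to $hI+K$, whose eigenvalues lie within $\|K\|$ of $h$.
Hence $P\succ0$.
Since $P^2=PP^\top=(AW)(AW)^\top$, the polar decomposition of $AW$ is $P\,\proj(AW)$.
\end{proof}

\paragraph{Step 3: a truncated recursion.}
Complete the rows of $Q_t$ to an orthogonal matrix $O_t\in\R^{m\times m}$ that depends only on the past.
Let $\Gamma_t=\Xi_tO_t^\top$, and let $Y_t=\Xi_tQ_t^\top$ be its first $n$ columns.
In case (a), the $\Gamma_t$ are independent and have independent $\mathcal N(0,1/m)$ entries.

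Let $\clip_r$ replace each singular value $s$ by $\min(s,r)$.
It is the Frobenius projection onto a spectral-norm ball, so it is $1$-Lipschitz for $\frob\cdot$.
It commutes with multiplication by orthogonal matrices on either side.
Set
\[
 K_t=\Theta Z_t,\qquad \bar K_t=\clip_{r_t}(K_t),\qquad
 \bar Y_t=\clip_{\sigma/100}(Y_t),\qquad \bar\Gamma_t=\clip_3(\Gamma_t),
\]
where the symmetric matrices $Z_t$ are defined from $Z_0$ by
\begin{equation}\label{eq:trunc}
\begin{aligned}
 h_{t+1}Z_{t+1}+\bar K_{t+1}\bar K_{t+1}^\top
 ={}&g_tZ_t+\bar K_t\bar K_t^\top+\nu_t^2(\bar\Gamma_t\bar\Gamma_t^\top-I)\\
 &-\nu_t(g_tI+\bar K_t)\bar Y_t^\top-\nu_t\bar Y_t(g_tI+\bar K_t)^\top .
\end{aligned}
\end{equation}
The map $Z_{t+1}\mapsto\bar K_{t+1}\bar K_{t+1}^\top$ has Frobenius Lipschitz constant at most $2r_{t+1}\le2r_t\le h_{t+1}/50$.
By the contraction principle, \eqref{eq:trunc} determines $Z_{t+1}$ uniquely from any $Z_t$ and $\Gamma_t$.

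Start from $Z_0=W_0Q_0^\top+Q_0W_0^\top$, so that $\frob{Z_0}\le2\frob{W_0}$.
The matrix $AW_0Q_0^\top$ is symmetric, hence $K_0=W_0Q_0^\top$.
Also $W_0=K_0Q_0$, because the rows of $W_0$ lie in the row space of $Q_0$.

Suppose no clipping occurs up to time $T$, that is,
\begin{equation}\label{eq:noclip}
 \|K_t\|\le r_t\quad(t\le T),\qquad \|Y_t\|\le\sigma/100\ \text{ and }\ \|\Gamma_t\|\le3\quad(t<T).
\end{equation}
We claim that $W_t=(h_tI+K_t)Q_t$ for all $t\le T$.
This holds at $t=0$.
If it holds at $t$, then $W_{t+1}=(g_tI+K_t)Q_t-\nu_t\Xi_t$.
Expanding shows that $W_{t+1}W_{t+1}^\top-h_{t+1}^2I$ is the right side of \eqref{eq:trunc}.
Therefore $W_{t+1}W_{t+1}^\top=(h_{t+1}I+K_{t+1})(h_{t+1}I+K_{t+1})^\top$, and Lemma~\ref{lem:identify} completes the induction.

The claim and \eqref{eq:hbounds} give \eqref{eq:track}.
It remains to prove \eqref{eq:noclip}.

\paragraph{Step 4: contraction.}
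Run \eqref{eq:trunc} with two arbitrary initial values and two arbitrary sequences $(\Gamma_t)$, and write $\delta$ for differences.
Since $\nu_t\sigma/100=r_t$,
\[
 (h_{t+1}-2r_t)\frob{\delta Z_{t+1}}
 \le(|g_t|+4r_t)\frob{\delta Z_t}
 +\bigl(2\nu_t(|g_t|+r_t)+6\nu_t^2\bigr)\frob{\delta\Gamma_t}.
\]
By \eqref{eq:hbounds}, $|g_t|+4r_t\le h_{t+1}-2r_t-\sigma^2\alpha_t/10$ and $h_{t+1}\le3\alpha_t$.
Each of $|g_t|$, $\nu_t$ and $100r_t$ is at most $h_{t+1}$. Hence
\begin{equation}\label{eq:contract}
 \frob{\delta Z_{t+1}}\le q\,\frob{\delta Z_t}+9\nu_t\frob{\delta\Gamma_t}.
\end{equation}
Let $Z_t^0$ be the solution with the same noise as $Z_t$ and initial value zero, and let $K_t^0=\Theta Z_t^0$.
By \eqref{eq:contract}, \eqref{eq:slowq} and the assumption on $\alpha_0$,
\begin{equation}\label{eq:init}
 \|K_t-K_t^0\|\le2q^t\frob{W_0}\le q^t\sigma^2\alpha_0/800\le r_t/4 .
\end{equation}
In case (b) we have $Y_t=0$ and $\Gamma_t\Gamma_t^\top=I$, so $K_t^0=0$ for all $t$.
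Then \eqref{eq:init} gives \eqref{eq:noclip}, which proves (b).
From now on we are in case (a).

\paragraph{Step 5: the mean.}
Let $S$ be a diagonal $n\times n$ matrix of signs.
Replacing every $\Gamma_t$ by $S\Gamma_t\diag(S,I_{m-n})$ preserves the law of the noise, and conjugates $\bar Y_t$ and $\bar\Gamma_t\bar\Gamma_t^\top$ by $S$.
The map $\Theta$ commutes with this conjugation.
By uniqueness in \eqref{eq:trunc}, $Z_t^0$ is replaced by $SZ_t^0S$.
Since $S$ is arbitrary, $\E Z_t^0$ is diagonal, and therefore
\[
 \E K_t^0=\Theta\,\E Z_t^0=\tfrac12\E Z_t^0 .
\]

Take expectations in \eqref{eq:trunc} for the solution $Z^0$.
The terms containing $\bar Y_t$ vanish, because $\bar Y_t$ is centered and independent of $Z_t^0$.
The two terms $\bar K\bar K^\top$ are positive semidefinite with norm at most $r_t^2$, so their difference has norm at most $r_t^2$.
By (G1) and (G2),
\[
 \|\E\bar\Gamma_t\bar\Gamma_t^\top-I\|
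 \le\E(\|\Gamma_t\|^2-9)_+
 \le\int_3^\infty2xe^{-m(x-2)^2/2}\,dx\le\frac6m\le\frac{\sigma^2}{10^4}
\]
if $C$ is large. After multiplication by $\nu_t^2$, this is at most $r_t^2$.

Let $z_t=\|\E Z_t^0\|$ and $\gamma_t=1-|g_t|/h_{t+1}$.
By \eqref{eq:hbounds}, $\gamma_th_{t+1}\ge\sigma^2\alpha_t/6$ and $0\le1-\gamma_t\le q$. We obtain
\[
 z_{t+1}\le(1-\gamma_t)z_t+\frac{2r_t^2}{h_{t+1}}\le(1-\gamma_t)z_t+0.12\,\gamma_tr_t .
\]
Thus $z_t\le0.12\sum_{u<t}p_ur_u$, where $p_u=\gamma_u\prod_{v=u+1}^{t-1}(1-\gamma_v)$.
By telescoping, the weights with $t-u>jN$ sum to at most $q^{jN}\le4^{-j}$.
Moreover, $r_u\le2^{j+1}r_t$ when $t-u\le(j+1)N$.
So $\sum_up_ur_u\le\sum_{j\ge0}4^{-j}2^{j+1}r_t=4r_t$, and
\begin{equation}\label{eq:mean}
 \|\E K_t^0\|=z_t/2\le r_t/4 .
\end{equation}

\paragraph{Step 6: the fluctuations.}
By \eqref{eq:contract}, Cauchy--Schwarz and \eqref{eq:slowq}, the squared Euclidean Lipschitz constant of $(\Gamma_0,\dots,\Gamma_{t-1})\mapsto K_t^0$ is at most
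\[
 \sum_{u<t}81\,\sigma^2\alpha_u^2\,q^{2(t-1-u)}\le\frac{324\,\sigma^2\alpha_t^2}{q(1-q)}\le(101\alpha_t)^2 .
\]
The same bound applies to $x^\top K_t^0y$ for unit vectors $x,y$.
By (G1) and (G3),
\[
 \PP\bigl(\|K_t^0-\E K_t^0\|>r_t/2\bigr)\le81^n\exp\Bigl(-\frac{\sigma^4m}{2\cdot400^2\cdot101^2}\Bigr).
\]
Outside this event, \eqref{eq:init} and \eqref{eq:mean} give $\|K_t\|\le r_t$.
If $C$ is large, then $2\sqrt{n/m}\le\sigma/200$, and (G1) and (G2) give
\[
 \PP(\|Y_t\|>\sigma/100)\le e^{-\sigma^2m/80000},\qquad \PP(\|\Gamma_t\|>3)\le e^{-m/2}.
\]
For $m\ge C\sigma^{-4}n$, the three probabilities sum to at most $e^{-c\sigma^4m}$.
The bound $\|K_0\|\le r_0$ is deterministic.
A union bound over the $T$ steps proves \eqref{eq:noclip} with the stated probability. \qed

\section{Proofs for Section~\ref{sec:square}}\label{app:square}

\subsection{Two lemmas on geometric means}

For $X\in\R^{n\times m}$ and $\nu\ge0$, let
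\[
 \cG_\nu(X)=\prod_{i=1}^n\bigl(\nu+s_i(X)\bigr)^{1/n}.
\]

\begin{lemma}\label{lem:align}
Let $A\succ0$, let $AX=U\Sigma V^\top$ be an SVD, and let $\Phi\succeq\frac12I$ be diagonal.
Then $\inner{X}{U\Phi V^\top}\ge\frac n2\cG_0(X)$.
\end{lemma}
\begin{proof}
The inner product is the trace of the positive semidefinite matrix $A^{-1/2}U\Sigma\Phi U^\top A^{-1/2}$.
Its determinant is $\det\Phi\,\det\Sigma/\det A=\det\Phi\cdot\cG_0(X)^n$.
Apply the AM--GM inequality to its eigenvalues.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $X$ be fixed, let $\nu>0$, and let $\Xi$ have independent $\mathcal N(0,1/m)$ entries.
With probability at least $\frac12$, $\cG_0(X+\nu\Xi)\ge\cG_\nu(X)/576$.
\end{lemma}
\begin{proof}
By rotation invariance, take $X$ rectangular diagonal with entries $s_1\ge\dots\ge s_n\ge0$.
Let $j$ be the number of $s_i$ that are at least $8\nu$.
Let $d_i$ be the distance from row $i$ of $X+\nu\Xi$ to the span of the earlier rows, so that $\cG_0(X+\nu\Xi)^n=\prod_id_i$.

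By (G1) and (G2), $\|\Xi\|\le4$ except with probability $e^{-2}$.
In that case Weyl's inequality, applied to the first $j$ rows, gives $\prod_{i\le j}d_i\ge\prod_{i\le j}(s_i/2)$.

Given the earlier rows, $md_i^2/\nu^2$ is a noncentral chi-squared variable with $m-i+1$ degrees of freedom.
It stochastically dominates the central one.
Convexity of $x^{-1/4}$ gives $\E(\chi_k^2/k)^{-1/4}\le\E(\chi_1^2)^{-1/4}=2^{-1/4}\Gamma(\frac14)/\sqrt\pi<2$.
Hence
\[
 \E\prod_{i>j}(d_i/\nu)^{-1/2}
 \le\prod_{i=1}^n2\Bigl(\frac{m}{m-i+1}\Bigr)^{1/4}
 \le2^n\Bigl(\frac{n^n}{n!}\Bigr)^{1/4}\le(2e^{1/4})^n .
\]
By Markov's inequality, $\prod_{i>j}(d_i/\nu)\ge64^{-n}$ except with probability $(e^{1/4}/4)^n\le\frac13$.

Both events hold with probability at least $\frac12$.
To conclude, use $s_i/2\ge(\nu+s_i)/9$ for $i\le j$ and $\nu\ge(\nu+s_i)/9$ for $i>j$.
\end{proof}

\subsection{The drift}

The matrix orthogonalized in \eqref{eq:full} is $(1-\beta^{t+2})A\bar W_t$, where $\bar W_t$ is the convex combination
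\[
 \bar W_t=\frac{(1-\beta^2)W_t+(1-\beta)\sum_{j=1}^t\beta^{j+1}W_{t-j}}{1-\beta^{t+2}} .
\]
The weight $\omega_t$ of $W_t$ lies in $[1-\beta,1]$.
For $j\ge1$, the total weight of $W_0,\dots,W_{t-j}$ is at most $\beta^j$.
So, in any norm,
\begin{equation}\label{eq:lag}
 \|W_t-\bar W_t\|\le\sum_{j=1}^t\beta^j\,\|W_{t-j+1}-W_{t-j}\| .
\end{equation}
Let $\cF_t$ contain everything determined before $\Xi_t$ is drawn.
For $t\ge1$ we can write
\[
 \bar W_t=X_t-\omega_t\sigma\alpha_{t-1}\Xi_{t-1}
\]
with $X_t$ measurable for $\cF_{t-1}$.
Put $c_1=\sigma(1-\beta)/576$, and call $t\ge1$ \emph{good} if $\cG_0(\bar W_t)\ge c_1\cG_{\alpha_t}(X_t)$.
Since $\omega_t\sigma\alpha_{t-1}\ge\sigma(1-\beta)\alpha_t$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:good}
 \PP(t\text{ is good}\mid\cF_{t-1})\ge\tfrac12 .
\end{equation}
By Lemma~\ref{lem:align}, $\inner{\bar W_t}{D_t}\ge0$ for all $t$, and
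\begin{equation}\label{eq:gain}
 2\inner{\bar W_t}{D_t}\ge c_1n\,\cG_{\alpha_t}(X_t)\qquad\text{if $t$ is good.}
\end{equation}
Finally,
\begin{equation}\label{eq:energy}
\begin{aligned}
 \frob{W_{t+1}}^2={}&\frob{W_t}^2-2\alpha_t\inner{\bar W_t}{D_t}-2\sigma\alpha_t\inner{W_t}{\Xi_t}\\
 &-2\alpha_t\inner{W_t-\bar W_t}{D_t}+\frob{W_{t+1}-W_t}^2 .
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bulk}}

We have $\E\frob{W_{t+1}-W_t}^2\le4n\alpha^2$ and, by (G2), $\E\|W_{t+1}-W_t\|\le4\alpha$.
By \eqref{eq:lag},
\[
 \E\|W_t-\bar W_t\|\le\frac{4\alpha\beta}{1-\beta},\qquad \E\|W_t-X_t\|\le\frac{4\alpha}{1-\beta}.
\]
The nuclear norm of $D_t$ is at most $3n/2$.
So the second line of \eqref{eq:energy} has expectation at most $12n\alpha^2/(1-\beta)$.
Sum \eqref{eq:energy} over $t=0,\dots,T$, take expectations, and use \eqref{eq:good} and \eqref{eq:gain}:
\[
 \frac{c_1n\alpha}{2}\sum_{t=1}^T\E\,\cG_\alpha(X_t)
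 \le\frob{W_0}^2+\frac{24Tn\alpha^2}{1-\beta}\le\frac{25Tn\alpha^2}{1-\beta}.
\]
Weyl's inequality gives $\cG_\alpha(W_t)\le(1+\|W_t-X_t\|/\alpha)\,\cG_\alpha(X_t)$.
Take logarithms and apply Jensen's inequality to each factor:
\[
 \frac1T\sum_{t=1}^T\E\log\frac{\cG_\alpha(W_t)}{\alpha}\le\log\frac5{1-\beta}+\log\frac{50}{c_1(1-\beta)} .
\]
This is \eqref{eq:bulk} with $C=144000$. \qed

\subsection{Proof of Theorem~\ref{thm:square}}

The constants $C_1,C_2,C_3$ below depend only on $\sigma$ and $\beta$.
We take $C_0$ large in terms of them, and large enough that $\beta2^{1/N}\le(1+\beta)/2$.

\paragraph{Step 1: three events.}
Let $\zeta_u=-2\sigma\alpha_u\inner{W_u}{\Xi_u}\mathbf 1\{\frob{W_u}\le8\Lambda\alpha_u\}$.
Let $J$ range over the nonempty intervals of $\{1,\dots,T-1\}$. Consider the events:
\begin{enumerate}[label=(E\arabic*)]
\item $\frob{\Xi_u}\le3\sqrt{kn}$ for all $u<T$;
\item every $J$ contains at least $|J|/4-kn^2$ good indices;
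\item every $J$ satisfies $\sum_{u\in J}\zeta_u\le\alpha_{\min J}^2\,(\Lambda^2+128\,kn|J|)$.
\end{enumerate}
Each individual requirement fails with probability at most $e^{-kn^2}$.
For (E1), this follows from (G1) and $\E\frob{\Xi_u}\le\sqrt n$.
For (E2), \eqref{eq:good} shows that the number $N_J$ of good indices satisfies $\E e^{-N_J}\le((1+e^{-1})/2)^{|J|}\le e^{-|J|/4}$, and Markov's inequality applies.

For (E3), each $\zeta_u$ with $u\in J$ is centered Gaussian given $\cF_u$, with variance at most $(16\Lambda\alpha_{\min J}^2)^2/n$.
By the Chernoff bound, their sum exceeds $16\Lambda\alpha_{\min J}^2\sqrt{2kn|J|}$ with probability at most $e^{-kn^2}$.
By AM--GM, this threshold is at most the one in (E3).

All three events therefore hold with probability at least $1-3T^2e^{-kn^2}$. We assume them.

\paragraph{Step 2: one step.}
By (E1), $\frob{W_{u+1}-W_u}\le5\sqrt{kn}\,\alpha_u$.
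By \eqref{eq:lag} and \eqref{eq:slow}, both $\frob{W_u-\bar W_u}$ and $\frob{W_u-X_u}$ are at most $C_1\sqrt{kn}\,\alpha_u$.
So the second line of \eqref{eq:energy} is at most $C_2kn\alpha_u^2$.

Suppose $\frob{W_u}>\Lambda\alpha_u$.
For large $C_0$ we then have $s_1(X_u)\ge\Lambda\alpha_u/(2\sqrt n)$, and hence
\[
 \cG_{\alpha_u}(X_u)\ge\alpha_u\bigl(\Lambda/(2\sqrt n)\bigr)^{1/n}\ge C_0k\alpha_u/2 .
\]
Put $C_3=4(C_2+140)$ and take $C_0\ge8C_3/c_1$.
By \eqref{eq:gain},
\begin{equation}\label{eq:biggain}
 2\alpha_u\inner{\bar W_u}{D_u}\ge4C_3kn\alpha_u^2\qquad\text{if $u$ is good and }\frob{W_u}>\Lambda\alpha_u .
\end{equation}

\paragraph{Step 3: excursions are short.}
Suppose the conclusion fails, and let $t\le T$ be the first index with $\frob{W_t}>8\Lambda\alpha_t$.
Let $v<t$ be the last index with $\frob{W_v}\le\Lambda\alpha_v$, which exists by the assumption on $\alpha_0$.
Then $\frob{W_{v+1}}\le2\Lambda\alpha_v$.

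Put $t'=\min(t,v+N)$ and $J=\{v+1,\dots,t'-1\}$, which may be empty.
For $u\in J$ we have $\alpha_v/2\le\alpha_u\le\alpha_v$ and $\Lambda\alpha_u<\frob{W_u}\le8\Lambda\alpha_u$.
Sum \eqref{eq:energy} over $J$, using (E2), (E3) and \eqref{eq:biggain}:
\[
 \frac{\frob{W_{t'}}^2}{\alpha_v^2}
 \le5\Lambda^2+(C_2+128)kn|J|-C_3kn\Bigl(\frac{|J|}4-kn^2\Bigr)
 \le6\Lambda^2-12|J| .
\]
The last inequality uses $C_3k^2n^3\le\Lambda^2$, which holds for large $C_0$.
The left side is nonnegative, so $|J|\le\Lambda^2/2<N-1$, and therefore $t'=t$.
It follows that $\frob{W_t}\le\sqrt6\,\Lambda\alpha_v\le2\sqrt6\,\Lambda\alpha_t<8\Lambda\alpha_t$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write \eqref{eq:spec} as $W_{t+1}=W_t-\Delta_t$, with $\Delta_t=U_t\diag(d_{t,1},\dots,d_{t,n})V_t^\top$.

\begin{lemma}\label{lem:mask}
Let $0<\eta\le1\le M'$ and $\kappa\ge108\,TM'^3/\eta^2$.
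Suppose that $\|W_t\|$, $\|W_{t+1}\|$ and $\|\Delta_t\|$ are at most $M'$, and that $x_t\ge\eta$. Then
\[
 \bigl|x_{t+1}-|x_t-d_{t,1}|\bigr|\le\eta/T .
\]
If also $x_{t+1}\ge\eta$, then $|\mu_{t+1}-\mu_t|\le1/(4T)$.
\end{lemma}
\begin{proof}
Let $\hat w_t=w_t/x_t$, $F_0=e_1\hat w_t^\top$ and $\theta=M'/(\kappa\eta)$.
The gradient $G=AW_t$ satisfies $\|G-x_tF_0\|\le\theta x_t$.
So $|s_1(G)-x_t|\le\theta x_t$ and $s_2(G)\le\theta x_t$.
Let $F=u_1v_1^\top$ be built from the top singular vectors of $G$.
Since $\|G-s_1(G)F\|=s_2(G)$, we get $\|F-F_0\|\le3\theta$.

We have $\Delta_tF^\top F=d_{t,1}F=FF^\top\Delta_t$.
Replacing $F$ by $F_0$ gives
\[
 \|\Delta_t\hat w_t-d_{t,1}e_1\|\le\rho,\qquad
 \|\Delta_t^\top e_1-d_{t,1}\hat w_t\|\le\rho,\qquad
 \rho=9M'\theta\le\frac{\eta}{12TM'} .
\]
Hence $\|w_{t+1}-(x_t-d_{t,1})\hat w_t\|\le\rho$, which proves the first claim, and $\|(W_{t+1}^\flat-W_t^\flat)\hat w_t\|\le\rho$.
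If $x_{t+1}\ge\eta$, then $\hat w_{t+1}$ is within $2\rho/\eta$ of $\hat w_t$ or of $-\hat w_t$.
So $|\mu_{t+1}-\mu_t|\le\rho+2M'\rho/\eta\le1/(4T)$.
\end{proof}

\paragraph{Reduction.}
Let $\ell=1$ if $\sigma=0$, and $\ell=1+\sqrt{2\log(8nT)}$ otherwise.
We have $\|\Delta_t\|\le\ell\alpha_t$ for all $t<T$, surely if $\sigma=0$ and with probability at least $\frac34$ otherwise.
On this event the norm bounds of Lemma~\ref{lem:mask} hold with $M'=2MT\ell$.

In cases (a) and (b), let $T_1$ be the first $t<T$ with $\alpha_t<1/(4T\ell)$, or $T_1=T$ if there is none.
In case (c), let $T_1=T$.
The steps from $T_1$ on move the iterate by at most $\frac14$ in total.
It therefore suffices to find $\eta$ with $\kappa\ge108\,TM'^3/\eta^2$ and $x_t\ge\eta$ for all $t\le T_1$.
Indeed, Lemma~\ref{lem:mask} then gives $\|W_t\|\ge\mu_t\ge\frac34$ for $t\le T_1$, and $\|W_t\|\ge\frac12$ follows for $t\le T$.
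For each $\eta$ below, the condition on $\kappa$ follows from the corresponding hypothesis of the theorem.

\paragraph{Case (a).}
Take $\eta=\sigma/(32T^2\ell)$.
For $t<T_1$, the variable $d_{t,1}$ is Gaussian given the past, with standard deviation at least $\sigma/(4T\ell)$.
So $\PP(|x_t-d_{t,1}|<2\eta)\le8\eta T\ell/\sigma=1/(4T)$.
With probability at least $\frac34$, this happens for no $t<T_1$.
Intersect with the event of the reduction.
With probability at least $\frac12$, Lemma~\ref{lem:mask} then gives $x_t\ge\eta$ for all $t\le T_1$, by induction.

\paragraph{Cases (b) and (c).}
Let $y_0=x_0$ and $y_{t+1}=|y_t-\alpha_t|$.
Then $y_t$ is the distance from $x_0$ to some signed sum $\sum_{u<t}\pm\alpha_u$.
Suppose $x_0$ is at distance at least $2\eta$ from all such sums with $t\le T_1$.
Lemma~\ref{lem:mask} then gives, by induction, $|x_t-y_t|\le t\eta/T$ and $x_t\ge\eta$ for $t\le T_1$.

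In case (b), take $\eta=1/(48T)$.
The sums lie in a lattice of spacing at least $1/(4T)$, so at most $6T$ of them are within $2\eta$ of $[1,2]$.
In case (c), take $\eta=2^{-T-4}$; there are fewer than $2^{T+1}$ sums.
In both cases the excluded values of $x_0$ have measure at most $\frac12$. \qed

\end{document}
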